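# On Banach Spaces in which Pointwise Limits of Moreau Envelopes are Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

We ask whether a real-valued pointwise limit of a sequence of Moreau envelopes of convex functions, all of index $\lambda$, must be a Moreau envelope of some index. The norms for which this holds are characterized by an inequality in the dual space. They exist only on reflexive spaces, and for each of them the index drops by at most a fixed factor. For $\ell_p$ with $2\le p<\infty$ the best factor is $4^{1-1/p}/p$. The existence of an equivalent norm with this property is then decided in three classes of spaces. A Banach lattice without atoms has one if and only if it is isomorphic to a Hilbert space. The space $\ell_p(\ell_r)$ has one if and only if $2\le p\le r<\infty$. A closed subspace of $L_p[0,1]$, $2<p<\infty$, has one if and only if it embeds isomorphically into $\ell_p\oplus\ell_2$.

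*Keywords:* Moreau envelope, convex functions, pointwise convergence, renorming, Banach lattices, subspaces of $L_p$.

*2020 Mathematics Subject Classification:* 49J52, 46B03, 46B20, 46B42.

## 1. Introduction

A convex function is often studied through its Moreau envelopes, because they inherit regularity from the norm. When sequences of functions are considered, one would like the limit of the envelopes to share this regularity. D. Zagrodny [17] showed that, for a uniformly Gâteaux differentiable norm, envelopes of convex functions are Gâteaux differentiable. He deduced that pointwise convergence of $e_\lambda f_n$ to $e_\lambda f$ entails weak* convergence of the derivatives. In [17, Theorem 4.2] the envelope $e_\lambda f$ is given in advance, and its index plays no role in the argument. This suggests the following question.

*If the envelopes $e_\lambda f_n$ converge pointwise to a real-valued function, must this function be a Moreau envelope, possibly of another index?*

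When the answer is always positive, we say that the norm has the *envelope limit property* (ELP). Hilbert norms have it, with no change of index. Indeed, by a result of J.-J. Moreau [13], their envelopes of index $\lambda$ are the continuous convex functions $g$ for which $\frac1{2\lambda}\|\cdot\|^2-g$ is convex. It is also known that the limits obtained for different indices need not be the envelopes of a single function, see [1, Remark 2.71] and [2, Section 3]. That happens already in $\ell_2$, and it is a different matter. We have not found the question above treated beyond Hilbert spaces.

Smoothness of the norm does not decide it. In $\ell_p$, $1<p<2$, the envelopes of the indicator functions of the unit vectors converge to $\frac1{2\lambda}(1+\|x\|^p)^{2/p}$. This is not an envelope of any index, since an envelope grows at most quadratically from a minimizer.

We attach to every norm a number $\kappa(E)\in[0,1]$ and prove that the ELP holds if and only if $\kappa(E)>0$. In that case $E$ is reflexive, and $\kappa(E)\lambda$ is the largest index which serves for all limits, see Lemma 3.1 and Theorem 3.2 below. The index really can drop: $\kappa(\ell_p)=4^{1-1/p}/p$ for $2\le p<\infty$, see Theorem 3.3.

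The main results concern the possibility of gaining the ELP by an equivalent renorming. For a Banach lattice without atoms this is possible only if the lattice is isomorphic to a Hilbert space, see Theorem 4.2. Thus, for $p\neq2$, no equivalent norm on $L_p[0,1]$ has the ELP. For $\ell_p(\ell_r)$ it is possible exactly when $2\le p\le r<\infty$, see Theorem 5.2. So $\ell_2(\ell_4)$ has the ELP, while $\ell_4(\ell_2)$ fails it under every equivalent norm. For a closed subspace of $L_p[0,1]$, $2<p<\infty$, it is possible exactly when the subspace embeds into $\ell_p\oplus\ell_2$, see Theorem 5.3. The necessity in the last result uses the dichotomy of R. Haydon, E. Odell and Th. Schlumprecht [6].

The closest renorming result known to us concerns N. J. Kalton's property (M). A separable order continuous Banach lattice without atoms can be renormed to have (M) only if it is lattice isomorphic to $L_2$, see [8]. However, neither of the two properties implies the other. The space $\ell_{3/2}$ has (M) and fails the ELP, whereas $\ell_2(\ell_4)$ has the ELP and fails (M).

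## 2. Preliminaries

In what follows $E\ne\{0\}$ is a real Banach space with dual $E^*$. We write $\Gamma_0(E)$ for the set of proper lower semicontinuous convex functions on $E$, and $f^*$ for the Fenchel conjugate of $f$. Standard facts of convex analysis can be found in [3]. For $f\in\Gamma_0(E)$ and $\lambda>0$ the *Moreau envelope of index* $\lambda$ is the continuous convex function

$$e_\lambda f(x):=\inf_{z\in E}\Big(f(z)+\frac1{2\lambda}\|x-z\|^2\Big).$$

Put $\mathcal E_\lambda:=\{e_\lambda f\mid f\in\Gamma_0(E)\}$, and let $\mathcal L_\lambda$ be the set of real-valued pointwise limits of sequences from $\mathcal E_\lambda$. The ELP means that $\mathcal L_\lambda\subset\bigcup_{\mu>0}\mathcal E_\mu$ for all $\lambda>0$.

With $Q(x^*):=\frac12\|x^*\|^2$ we have

$$(e_\lambda f)^*=f^*+\lambda Q. \tag{1}$$

Hence $\mathcal E_\lambda\subset\mathcal E_\mu$ for $\mu\le\lambda$, and $g^*-\mu Q$ is convex for every $g\in\mathcal E_\mu$. Conversely, let $E$ be reflexive, let $g:E\to\mathbb R$ be continuous and convex, and let $g^*-\mu Q$ be convex. Being proper and lower semicontinuous, $g^*-\mu Q$ is then the conjugate of some $f\in\Gamma_0(E)$, so $g=e_\mu f$.

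For a function $\Phi$ finite at $x$ and $x\pm h$ put

$$\Delta_\Phi(x,h):=\tfrac12\big(\Phi(x+h)+\Phi(x-h)\big)-\Phi(x).$$

If $\Phi:E^*\to\mathbb R$ is convex, we denote by $\gamma(\Phi)$ the largest $c\in[0,1]$ such that

$$\liminf_{n\to\infty}\Delta_\Phi(x_n^*,h_n^*)\ge c\,\Delta_\Phi(x^*,h^*) \tag{2}$$

whenever $x_n^*\to x^*$ and $h_n^*\to h^*$ weakly*. We define

$$\kappa(E):=\gamma(Q).$$

This number depends on the norm. It equals $1$ for finite-dimensional spaces and for Hilbert spaces.

The first lemma is a variant of the classical duality between pointwise convergence and epi-convergence of conjugates, compare [1, Chapter 3]. A proof is included because separability is not assumed. It starts as the proof of [17, Lemma 2.1] does, and it ends with a device from [16].

**Lemma 2.1.** *Let $E$ be reflexive and let continuous convex functions $g_n:E\to\mathbb R$ converge pointwise to $g:E\to\mathbb R$. Then $g$ is continuous. Moreover, for each $x^*\in\operatorname{dom}g^*$ there are integers $n_1<n_2<\dots$ and a sequence $x_k^*\to x^*$ weakly such that $g_{n_k}^*(x_k^*)\le g^*(x^*)+1/k$.*

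**Proof.** The sets $\{x\mid g_n(\pm x)\le j\text{ for all }n\}$, $j\in\mathbb N$, are closed, convex and symmetric, and they cover $E$. By Baire's theorem there are $\delta>0$ and $j$ such that $g_n(x)\le j$ for all $n$ and $\|x\|\le\delta$. Thus $g$ is continuous and

$$g_n^*\ge\delta\|\cdot\|-j\quad\text{for all }n. \tag{3}$$

Fix $\varepsilon>0$ and a finite-dimensional subspace $F\subset E$. The convex functions $g_n-x^*+\varepsilon\|\cdot\|$ converge uniformly on bounded subsets of $F$. Their limit is at least $\varepsilon\|\cdot\|-g^*(x^*)$, so it is coercive. By convexity, for all large $n$ these functions are at least $-g^*(x^*)-\varepsilon$ on the whole of $F$. For such $n$ the sandwich theorem gives $y^*\in E^*$ and $\alpha\in\mathbb R$ with

$$y^*-\alpha\le g_n\ \text{ on }E,\qquad y^*-\alpha\ge x^*-\varepsilon\|\cdot\|-g^*(x^*)-\varepsilon\ \text{ on }F.$$

Consequently

$$g_n^*(y^*)\le g^*(x^*)+\varepsilon\quad\text{and}\quad\|(y^*-x^*)|_F\|\le\varepsilon. \tag{4}$$

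We choose $n_k$ and $x_k^*$ inductively by applying (4) with $\varepsilon=1/k$ and $F=F_k$, starting from $F_1:=\{0\}$. Once $x_k^*$ is chosen, take a sequence $D_k$ in the unit ball of $E$ which norms $\operatorname{span}\{x^*,x_1^*,\dots,x_k^*\}$. Let $F_{k+1}$ be spanned by the first $k$ terms of each of $D_1,\dots,D_k$.

By (3) the sequence $\{x_k^*-x^*\}$ is bounded. Each of its weak cluster points lies in the closed span of $x^*,x_1^*,x_2^*,\dots$ and vanishes on $\bigcup_kD_k$. This union norms that span, so the cluster point is $0$. Reflexivity completes the proof. $\square$

A function $\Theta$ on a Banach space $Z$ will be called *asymptotically additive* if

$$\Theta(z+u_n)-\Theta(z)-\Theta(u_n)\to0$$

for every $z\in Z$ and every weakly null sequence $\{u_n\}$. The basic example is $\|\cdot\|^s$ on $\ell_s$, $1<s<\infty$. For $\Theta=\|\cdot\|^s$ the condition is property $(m_s)$ of [9].

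**Lemma 2.2.** *Let $Z$ and $E$ be reflexive and let $\Lambda:Z\to E^*$ be a bounded linear surjection. Assume that $\Theta:Z\to[0,\infty)$ is convex, asymptotically additive and bounded on bounded sets, and that $\Theta(z)+\|\Lambda z\|\to\infty$ as $\|z\|\to\infty$. Then*

$$\psi(x^*):=\min\{\Theta(z)\mid\Lambda z=x^*\}$$

*is convex and bounded on bounded sets, and $\gamma(\psi)=1$.*

**Proof.** The minimum exists by reflexivity, and $\psi$ is clearly convex. It is bounded on bounded sets by the open mapping theorem.

Let $x_n^*\to x^*$ and $h_n^*\to h^*$ weakly, and pass to a subsequence realizing the lower limit in (2). Minimizers $z_n^\pm$ for $x_n^*\pm h_n^*$ form bounded sequences. So we may assume that $z_n^\pm=z^\pm+u_n^\pm$ with $\{u_n^\pm\}$ weakly null. Then $\Lambda z^\pm=x^*\pm h^*$, whence

$$\psi(x_n^*\pm h_n^*)\ge\psi(x^*\pm h^*)+\Theta(u_n^\pm)+o(1).$$

If $z$ is a minimizer for $x^*$, then $\Lambda\big(z+\frac12(u_n^++u_n^-)\big)=x_n^*$, whence

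$$\psi(x_n^*)\le\psi(x^*)+\tfrac12\Theta(u_n^+)+\tfrac12\Theta(u_n^-)+o(1).$$

These inequalities give (2) with $c=1$. $\square$

## 3. The index of a limit of Moreau envelopes

In this section it is shown that $\kappa(E)$ measures exactly how much of the index survives a passage to the limit. We begin with reflexivity. The pairing argument in the proof goes back to [7].

**Lemma 3.1.** *If $\kappa(E)>0$, then $E$ is reflexive.*

**Proof.** Write $\kappa:=\kappa(E)$. Let $\{u_n^*\}$ be weakly* null, with $\|u_n^*\|\le r$, and let $\|x^*\|\le r$. Applying (2) to $\frac12(x^*+u_n^*)$ and $\frac12(x^*-u_n^*)$ we get

$$\limsup_{n\to\infty}\|x^*+u_n^*\|^2\le(2-\kappa)\|x^*\|^2+2r^2\le(4-\kappa)r^2.$$

Fix $R$ with $\sqrt{4-\kappa}<R<2$. We can select successive pairs of terms of $\{u_n^*\}$ whose sums have norm at most $Rr$. These sums again form a weakly* null sequence. By iteration, for every $k$ there is a set $I$ of $2^k$ indices such that

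$$\Big\|\sum_{n\in I}u_n^*\Big\|\le R^kr. \tag{5}$$

Since (5) applies to every subsequence and $R<2$, each weakly* null sequence in $E^*$ is weakly null.

Choose $s\in(1,2)$ with $2^{1/s}>R$. By (5), $E^*$ contains no copy of $\ell_s$, and therefore no copy of $L_1[0,1]$. The dual of a space containing $\ell_1$ contains $L_1[0,1]$, see [4, 14]. Hence $E$ does not contain $\ell_1$.

Suppose that $E$ is not reflexive. Weakly Cauchy sequences in $E^*$ converge weakly*, hence weakly. So some bounded sequence in $E^*$ has no weakly Cauchy subsequence, and by Rosenthal's theorem [15] $E^*$ has a subspace $Y$ isomorphic to $\ell_1$. By the Schur property no normalized sequence in $Y$ is weakly null, so none is weakly* null. The Hagler–Johnson theorem [5, Theorem 1] states that a real Banach space contains $\ell_1$ whenever its dual has an infinite-dimensional closed subspace without normalized weakly* null sequences. This is a contradiction. $\square$

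**Theorem 3.2.** *Let $E$ be a Banach space, $\kappa:=\kappa(E)$ and $\lambda>0$.*

(i) *If $\kappa>0$, then $\mathcal L_\lambda\subset\mathcal E_{\kappa\lambda}$.*

(ii) *There is $g\in\mathcal L_\lambda$ which belongs to no $\mathcal E_\mu$ with $\mu>\kappa\lambda$.*

*In particular, the norm of $E$ has the ELP if and only if $\kappa(E)>0$.*

**Proof.** (i) By Lemma 3.1 the space is reflexive. Let $g_n\in\mathcal E_\lambda$ converge pointwise to a real-valued $g$, and let $x^*\pm h^*\in\operatorname{dom}g^*$. Apply Lemma 2.1 twice, the second time to the subsequence already obtained. After relabelling we have $x_n^*\to x^*$ and $h_n^*\to h^*$ weakly, with

$$\limsup_{n\to\infty}g_n^*(x_n^*\pm h_n^*)\le g^*(x^*\pm h^*).$$

The definition of the conjugate gives $g^*(x^*)\le\liminf_ng_n^*(x_n^*)$, and by (1)

$$g_n^*(x_n^*)\le\tfrac12\big(g_n^*(x_n^*+h_n^*)+g_n^*(x_n^*-h_n^*)\big)-\lambda\Delta_Q(x_n^*,h_n^*).$$

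Passing to the limit with the help of (2), we see that $g^*-\kappa\lambda Q$ is midpoint convex. It is lower semicontinuous, hence convex. Thus $g\in\mathcal E_{\kappa\lambda}$.

(ii) If $\kappa=1$, take $g=\frac1{2\lambda}\|\cdot\|^2$. Let $\kappa<1$, so that $E$ is infinite-dimensional. There are weakly* convergent sequences $v_{j,n}\to v_j$ in $E^*$, $j\in\mathbb N$, such that for every $k$

$$\limsup_{n\to\infty}\Delta_Q(v_{2k-1,n},v_{2k,n})<\Big(\kappa+\frac1k\Big)\Delta_Q(v_{2k-1},v_{2k}). \tag{6}$$

This strict inequality survives a sufficiently small translation of either sequence together with its limit. So we may assume that $v_1,v_2,\dots$ are linearly independent.

Put $r_j:=\sup_n\|v_{j,n}\|$, and let $\delta_k>0$ be the largest number such that

$$\Big\|\sum_{j\le2k}\theta_jv_j\Big\|\ge\delta_k\max_{j\le2k}|\theta_j|\quad\text{for all scalars }\theta_j.$$

Inequality (6) also survives multiplication of the $k$-th pair of sequences by a positive number. Rescaling the pairs one after another, we arrange that $\sum_{j>2k}r_j\le\delta_k/k$ for all $k$.

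On the compact metrizable set $K:=[-1,1]^{\mathbb N}$ define

$$T_n\theta:=\sum_j\theta_jv_{j,n},\qquad T\theta:=\sum_j\theta_jv_j.$$

These maps are uniformly bounded and equicontinuous for the norm of $E^*$. For each $x\in E$ we have $\langle T_n\theta,x\rangle\to\langle T\theta,x\rangle$ uniformly on $K$. The map $T$ is injective, since $T\theta=T\theta'$ implies $\max_{j\le2k}|\theta_j-\theta'_j|\le2/k$ for all $k$. By the Arzelà–Ascoli theorem we may assume that $Q\circ T_n$ converges uniformly to a continuous convex function $\varphi$ on $K$.

Let $f_n$ be the support function of the compact convex set $T_nK$. By (1),

$$e_\lambda f_n(x)=\max_{\theta\in K}\big(\langle T_n\theta,x\rangle-\lambda Q(T_n\theta)\big)\longrightarrow g(x):=\max_{\theta\in K}\big(\langle T\theta,x\rangle-\lambda\varphi(\theta)\big).$$

The function equal to $\lambda\varphi\circ T^{-1}$ on $TK$ and to $+\infty$ elsewhere is convex and has norm compact sublevel sets. It is therefore weakly* lower semicontinuous and equal to $g^*$. Now (6) yields

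$$\Delta_{g^*}(v_{2k-1},v_{2k})<\lambda\Big(\kappa+\frac1k\Big)\Delta_Q(v_{2k-1},v_{2k})$$

for all $k$. Hence $g^*-\mu Q$ is not convex for any $\mu>\kappa\lambda$. $\square$

The constant can be computed for $\ell_p$. The same computation covers all infinite-dimensional $\ell_p$-sums of finite-dimensional spaces.

**Theorem 3.3.** *Let $1<p<\infty$ and $q:=p/(p-1)$. Let $E$ be an infinite-dimensional reflexive space such that $\|\cdot\|^q$ is asymptotically additive on $E^*$, for example $E=\ell_p$. Then*

$$\kappa(E)=\frac{4^{1-1/p}}{p}\quad\text{if }p\ge2,\qquad\kappa(E)=0\quad\text{if }p<2.$$

**Proof.** For $c\in[0,1]$ put

$$G(s,t):=\tfrac12(|s|^q+|t|^q)^{2/q},\qquad H_c(s,t):=G(s,t)-\tfrac c2s^2.$$

We claim that $c\le\kappa(E)$ if and only if $H_c$ is convex. Take a unit vector $x^*$ and a normalized weakly null sequence $\{u_n^*\}$. Then $Q(sx^*+tu_n^*)\to G(s,t)$, so (2) implies $\Delta_{H_c}\ge0$.

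Conversely, let $H_c$ be convex. Being even in each variable, it is nondecreasing in each variable on $[0,\infty)^2$. Thus $(x^*,u^*)\mapsto H_c(\|x^*\|,\|u^*\|)$ is convex on $E^*\times E^*$. For every $x^*$ and every weakly null sequence $\{u_n^*\}$ we have

$$Q(x^*+u_n^*)=H_c(\|x^*\|,\|u_n^*\|)+cQ(x^*)+o(1),$$

and (2) follows. This proves the claim.

The function $H_c$ is $C^1$ on $\mathbb R^2$ and $C^2$ off the axes. By symmetry and homogeneity, it is convex if and only if its Hessian is positive semidefinite at the points with $s,t>0$ and $s^q+t^q=1$. At such points

$$G_{ss}=(q-1)s^{q-2}+(2-q)s^{2q-2},\qquad G_{st}=(2-q)(st)^{q-1},$$

$$G_{tt}=(q-1)t^{q-2}\big(1+(p-2)t^q\big)>0,\qquad G_{ss}G_{tt}-G_{st}^2=(q-1)(st)^{q-2}.$$

With $w:=s^q$ the condition becomes

$$c\,w^{1-2/p}\big(p-1-(p-2)w\big)\le1\quad\text{for all }w\in(0,1).$$

For $p<2$ the coefficient of $c$ is unbounded. For $p\ge2$ it attains its maximum $p\,4^{1/p-1}$ at $w=1/2$. $\square$

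## 4. On spaces which cannot be renormed

The ELP has a consequence which does not depend on the choice of an equivalent norm. It is expressed through iterated limits, in the manner of [10].

Fix a free ultrafilter on $\mathbb N$. In this section the symbol $\lim$ refers to it. For weakly null sequences $u^j=\{u_n^j\}_{n=1}^\infty$ in $E^*$ put

$$S(u^1,\dots,u^m):=\lim_{n_1}\cdots\lim_{n_m}\ 2^{-m}\sum_{\varepsilon\in\{-1,1\}^m}Q\Big(\sum_{j=1}^m\varepsilon_ju^j_{n_j}\Big).$$

Let $S_m(u):=S(u,\dots,u)$, with $m$ entries. The second inequality below says that a sum drawn from different sequences is controlled by sums drawn from one sequence at a time.

**Lemma 4.1.** *Assume that $E$ has an equivalent norm with the ELP. Then there is $C>0$ such that, for all $m$ and all weakly null sequences $u^1,\dots,u^m$ in $E^*$,*

$$\frac1C\sum_{j=1}^mS(u^j)\le S(u^1,\dots,u^m)\le\frac Cm\sum_{j=1}^mS_m(u^j). \tag{7}$$

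**Proof.** An equivalent renorming only changes $C$. So, by Theorem 3.2, we may assume that $\kappa:=\kappa(E)>0$. For a weakly null sequence $u$ and a function $G:E^*\to\mathbb R$ bounded on bounded sets, define

$$M_uG(x^*):=\lim_n\tfrac12\big(G(x^*+u_n)+G(x^*-u_n)\big).$$

The operators $M_u$ are linear, preserve order and fix constants. Moreover $S(u^1,\dots,u^m)=M_{u^1}\cdots M_{u^m}Q(0)$.

Let $G:=M_{u^1}\cdots M_{u^k}Q$, where $k\ge0$, and fix $x^*,h^*\in E^*$ and $\delta>0$. Whenever $\min_jn_j$ is large enough, we have for all signs

$$\Delta_Q\Big(x^*+\sum_{j=1}^k\varepsilon_ju_{n_j}^j,\ h^*\Big)\ge\kappa\Delta_Q(x^*,h^*)-\delta.$$

Otherwise we could extract a sequence contradicting (2). Hence $\Delta_G\ge\kappa\Delta_Q$, and so for every weakly null sequence $u$

$$M_uG-G=\lim_n\Delta_G(\cdot,u_n)\ge\kappa(M_uQ-Q). \tag{8}$$

Evaluation at $0$ gives $S(u,u^1,\dots,u^k)\ge S(u^1,\dots,u^k)+\kappa S(u)$. The first inequality in (7) follows by induction.

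Now add the inequalities (8) for $G=M_u^kQ$, $k=0,\dots,m-1$. Since $Q(x^*+y^*)\le2Q(x^*)+2Q(y^*)$, we obtain

$$\kappa m(M_uQ-Q)\le M_u^mQ-Q\le Q+2S_m(u),$$

that is,

$$M_uQ\le\Big(1+\frac1{\kappa m}\Big)Q+\frac2{\kappa m}S_m(u).$$

Use this successively for $u^m,\dots,u^1$ and evaluate at $0$. The second inequality in (7) follows, with the constant $2\kappa^{-1}\exp(1/\kappa)$. $\square$

In the next theorem the equivalent norm is not required to be a lattice norm.

**Theorem 4.2.** *A Banach lattice $E$ without atoms has an equivalent norm with the ELP if and only if it is isomorphic to a Hilbert space.*

**Proof.** Only the necessity needs a proof. By Theorem 3.2 and Lemma 3.1, $E$ is reflexive. Thus $E$ and $X:=E^*$ are order continuous.

The lattice $X$ has no atoms. Indeed, a positive atom of $X$ is a lattice homomorphism on $E$. Its kernel is a closed ideal of codimension one, hence a projection band, and the complementary band would be spanned by an atom of $E$.

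Let $x_1,\dots,x_m\in X$ be nonzero and disjoint. By [11, Theorem 1.b.14], the band which they generate can be represented as a Köthe function space over a probability space, with all functionals given by integrals. This probability space has no atoms, so it carries a sequence $\{r_n\}$ of independent symmetric signs. The sequences $u^j:=\{r_nx_j\}_{n=1}^\infty$ are weakly null, and

$$S(u^j)=Q(x_j),\qquad S(u^1,\dots,u^m)=Q(x_1+\dots+x_m).$$

The first inequality in (7) now says that $X$ satisfies a lower $2$-estimate. Hence $X$ is $3$-concave, see [11, Theorem 1.f.7]. The Maurey–Khintchine and Kahane inequalities [11, Theorems 1.d.6 and 1.e.13] then give a constant $C'$ such that

$$2^{-m}\sum_{\varepsilon}\Big\|\sum_{i=1}^m\varepsilon_iy_i\Big\|^2\le C'\Big\|\Big(\sum_{i=1}^m|y_i|^2\Big)^{1/2}\Big\|^2$$

for all $m$ and all $y_1,\dots,y_m\in X$. In particular $S_m(u^j)\le C'mQ(x_j)$. Using both inequalities in (7) we obtain

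$$\frac1C\sum_j\|x_j\|^2\le\Big\|\sum_jx_j\Big\|^2\le CC'\sum_j\|x_j\|^2$$

for all finite disjoint families in $X$. An order continuous lattice with these estimates is lattice isomorphic to some $L_2(\nu)$, see [11, Theorem 1.b.12]. So $X$, and with it $E$, is isomorphic to a Hilbert space. $\square$

## 5. On spaces which can be renormed

Inequality (2) is easier to obtain for a suitable convex function than for the square of a norm. The following lemma transfers it from the former to the latter. For a convex function $\Phi\ge0$ with $\Phi(0)=0$, we denote by $N_\Phi$ the Minkowski functional of $\{\Phi\le1\}$.

**Lemma 5.1.** *Let $E$ be reflexive and $1<a\le s$. Let $\Phi:E^*\to[0,\infty)$ be even and bounded on bounded sets, with $\Phi(0)=0$ and $\{\Phi\le1\}$ bounded. Assume that*

(a) *$\Phi^{1/a}$ is convex;*

(b) *$\theta^{-s}\Phi(\theta\,\cdot)-\Phi$ is convex for every $\theta\in(0,1]$;*

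(c) *$c:=\gamma(\Phi)>0$.*

*Then $N_\Phi$ is an equivalent norm on $E^*$ and $\gamma(N_\Phi^s)>0$.*

**Proof.** The function $\Phi$ is convex and continuous, so the first assertion is clear. Put

$$C_1:=2s+\frac{3s(s-1)a}{a-1},\qquad c':=\frac c{2C_1}.$$

We show that $\gamma(N_\Phi^s)\ge c'$.

The following fact is used twice. If finite nonnegative convex functions $\varphi_k$ vanishing at $0$ converge pointwise to a finite function $\varphi$, then $N_{\varphi_k}\to N_\varphi$ pointwise. Indeed, $\varphi(\xi/t)<1$ for $t>N_\varphi(\xi)$, and $\varphi(\xi/t)>1$ for $0<t<N_\varphi(\xi)$.

*Reduction to the plane.* Let $x_n^*\to x^*$ and $h_n^*\to h^*$ weakly, and pass to a subsequence realizing the lower limit in (2) for $N_\Phi^s$. Passing to a further subsequence, we can define on $\mathbb R^2$

$$\Psi(\xi):=\lim_{n\to\infty}\Phi(\xi_1x_n^*+\xi_2h_n^*),\qquad\varphi(\xi):=\Phi(\xi_1x^*+\xi_2h^*).$$

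Both functions are even, vanish at $0$, and satisfy (a) and (b). By weak lower semicontinuity and (c),

$$\Psi\ge\varphi\quad\text{and}\quad\Psi-c\varphi\ \text{ is convex}. \tag{9}$$

It suffices to deduce from these properties that $N_\Psi^s-c'N_\varphi^s$ is convex. The midpoint inequality at the points $(1,\pm1)$ is then the required instance of (2).

The listed properties are preserved if $\varepsilon|\xi|^s$ is added to both functions. Identifying $\mathbb R^2$ with $\mathbb C$, they are also preserved if $\varphi$ is replaced by $\int\varphi(w\,\cdot)\,\omega(w)\,dw$, and $\Psi$ likewise, where $\omega$ is a smooth probability density supported near $1$. In both cases (a) follows from Minkowski's inequality. By approximation we may therefore assume that $\varphi$ and $\Psi$ are positive and smooth off the origin.

*Comparison of Hessians.* Let $\varphi(\xi)=1$. Write $\varphi''[\eta]$ for the Hessian form of $\varphi$ at $\xi$, and put $d:=\varphi'(\xi)\xi$. By convexity $d\ge1$.

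The function $\theta^{-s}\varphi(\theta\,\cdot)-\varphi$ is even, convex and zero at the origin. So its value and its radial derivative at $\xi$ are nonnegative. Differentiating these two inequalities at $\theta=1$ gives the first two estimates below, and (a) gives the third:

$$d\le s,\qquad\varphi''[\xi]\le(s-1)d,\qquad(\varphi'(\xi)\eta)^2\le\frac a{a-1}\varphi''[\eta]. \tag{10}$$

Differentiate the identity $\varphi(\zeta/N_\varphi(\zeta))=1$ twice at $\zeta=\xi$ in the direction $\eta$. With $\tau:=\varphi'(\xi)\eta/d$ we find

$$(N_\varphi^s)''[\eta]=s(s-1)\tau^2+\frac sd\,\varphi''[\eta-\tau\xi].$$

Since $\varphi''$ is positive semidefinite, (10) yields

$$\varphi''[\eta]\le2\varphi''[\eta-\tau\xi]+2(s-1)d\tau^2\le2(N_\varphi^s)''[\eta]$$

and

$$(N_\varphi^s)''[\eta]\le3s(s-1)\tau^2+2s\varphi''[\eta]\le C_1\varphi''[\eta].$$

Thus, as quadratic forms,

$$\tfrac12\varphi''\le(N_\varphi^s)''\le C_1\varphi''\quad\text{on }\{\varphi=1\}. \tag{11}$$

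The same holds for $\Psi$ on $\{\Psi=1\}$.

Still assuming $\varphi(\xi)=1$, put $\theta:=1/N_\Psi(\xi)$. Then $\Psi(\theta\xi)=1$, and $\theta\le1$ by (9). Homogeneity, (11), (9) and (b) give

$$(N_\Psi^s)''(\xi)=\theta^{2-s}(N_\Psi^s)''(\theta\xi)\ge\tfrac12\theta^{2-s}\Psi''(\theta\xi)\ge\tfrac c2\theta^{2-s}\varphi''(\theta\xi)\ge\tfrac c2\varphi''(\xi)\ge c'(N_\varphi^s)''(\xi).$$

By homogeneity, $N_\Psi^s-c'N_\varphi^s$ has a positive semidefinite Hessian everywhere off the origin. It is convex on segments avoiding the origin, and by continuity on all segments. $\square$

**Theorem 5.2.** *For $1\le p,r\le\infty$ the following are equivalent:*

(i) *the usual norm of $\ell_p(\ell_r)$ has the ELP;*

(ii) *some equivalent norm on $\ell_p(\ell_r)$ has the ELP;*

(iii) *$2\le p\le r<\infty$.*

**Proof.** Clearly (i) implies (ii). Assume (ii). The space is then reflexive, so $1<p,r<\infty$, and its dual is $\ell_{p'}(\ell_{r'})$, where primes denote conjugate exponents. Let $u^j$ be the unit vector basis of the $j$-th copy of $\ell_{r'}$. Then (7) reads

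$$m/C\le m^{2/p'}\le Cm^{2/r'}\quad\text{for all }m.$$

Hence $r'\le p'\le2$, which gives (iii).

Assume (iii), so that $1<r'\le p'\le2$. Lemma 2.2, with $\Lambda$ the identity, gives $\gamma(\|\cdot\|^{r'})=1$ on $\ell_{r'}$. Lemma 5.1 with $a=r'$ and $s=p'$ gives $\gamma(\|\cdot\|^{p'})>0$ on $\ell_{r'}$. Summing over the coordinates and using Fatou's lemma, we get $\gamma(\|\cdot\|^{p'})>0$ on $\ell_{p'}(\ell_{r'})$. A second application of Lemma 5.1, with $a=p'$ and $s=2$, gives $\kappa(\ell_p(\ell_r))>0$. Now (i) follows from Theorem 3.2. $\square$

For a general subspace of $\ell_p\oplus\ell_2$ there are no coordinates to work with, and a new norm has to be built. The construction below was suggested by the principle of J.-L. Lions and J. Peetre [12] that a Hilbert space lies halfway between a space and its dual. No interpolation theory is used in the proof.

**Theorem 5.3.** *Let $2<p<\infty$ and let $E$ be a closed subspace of $L_p[0,1]$. Then $E$ has an equivalent norm with the ELP if and only if $E$ is isomorphic to a subspace of $\ell_p\oplus\ell_2$.*

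**Proof.** Put $q:=p/(p-1)<2$. If $E$ does not embed into $\ell_p\oplus\ell_2$, then by [6, Theorem B] it contains a copy of $\ell_p(\ell_2)$ which is complemented in $L_p[0,1]$. Hence $E^*$ contains a copy of $\ell_q(\ell_2)$. For the unit vector bases of the summands, the second inequality in (7) would make $m^{2/q}/m$ bounded. This is false, so no equivalent norm has the ELP.

Conversely, let $A:E\to\ell_p$ and $B:E\to\ell_2$ be bounded operators such that $\|Ax\|+\|Bx\|$ is equivalent to $\|x\|$. Since $E$ is separable, it admits an injective bounded operator into $\ell_p$. Adjoining one to $A$ as a second component, we may assume that $A$ is injective. On $Z:=\ell_q\times E$ define

$$\Lambda(y,x):=A^*y+B^*Bx\in E^*,\qquad\Theta(y,x):=\|y\|^q+\|Ax\|^p.$$

The function $\Theta$ is asymptotically additive, and $\Theta^{1/q}$ is convex because $p\ge q$. The identity

$$\|Bx\|^2=\langle\Lambda(y,x),x\rangle-\langle y,Ax\rangle \tag{12}$$

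shows that every set on which both $\Theta$ and $\Lambda$ are bounded is itself bounded. We shall see in a moment that $\Lambda$ is onto. Let $\psi$ be the function from Lemma 2.2, and put

$$\Phi(x^*):=\int_1^\infty\psi(tx^*)\,\frac{dt}{t^3}.$$

We verify the assumptions of Lemma 5.1 with $a=q$ and $s=2$.

*The operator $\Lambda$ is onto and $\Phi$ is bounded on bounded sets.* Fix $x^*\in E^*$. For $t>0$ let $x_t$ be a point at which

$$\rho(t):=\max_{x\in E}\Big(t\langle x^*,x\rangle-\frac1p\|Ax\|^p-\frac12\|Bx\|^2\Big)$$

is attained. The optimality condition reads $tx^*=\Lambda(y_t,x_t)$, where $y_t:=|Ax_t|^{p-1}\operatorname{sign}(Ax_t)$ coordinatewise. Thus $\Lambda$ is onto, and

$$\psi(tx^*)\le2\|Ax_t\|^p,\qquad t\langle x^*,x_t\rangle=\|Ax_t\|^p+\|Bx_t\|^2.$$

The function $\rho$ is finite, nonnegative and convex, and $\langle x^*,x_t\rangle\in\partial\rho(t)$. So for almost every $t$

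$$-\frac d{dt}\frac{\rho(t)}{t^2}=\frac{2\rho(t)-t\rho'(t)}{t^3}=\Big(1-\frac2p\Big)\frac{\|Ax_t\|^p}{t^3}.$$

Integration gives $\Phi(x^*)\le\frac{2p}{p-2}\rho(1)$. Finally, $\rho(1)$ is at most a constant multiple of $\|x^*\|^q+\|x^*\|^2$.

*The set $\{\Phi\le1\}$ is bounded.* Let $\Phi(x^*)\le1$. Since $\psi(tx^*)$ is nondecreasing in $t\ge0$, the numbers $\beta_j:=4^{-j}\psi(2^jx^*)$ satisfy $\sum_{j\ge0}\beta_j\le8/3<3$. Write a minimizer for $\psi(2^jx^*)$ as $2^j(w_j,z_j)$. Then

$$x^*=A^*w_j+B^*Bz_j,\qquad\|2^jw_j\|^q+\|2^jAz_j\|^p=4^j\beta_j. \tag{13}$$

By Young's inequality,

$$\|w_i\|\,\|Az_j\|\le2^{-i-j}(4^i\beta_i+4^j\beta_j)\le2(\beta_i+\beta_j)\quad\text{if }|i-j|\le1. \tag{14}$$

As $p>2$, (13) implies $Az_j\to0$. By (12) and (14),

$$\|Bz_j\|^2=\langle x^*,z_j\rangle+o(1).$$

Hence $\{z_j\}$ is bounded. Its weak cluster points lie in $\ker A=\{0\}$, so it is weakly null, and the last equality gives $Bz_j\to0$.

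On the other hand, (13) and (14) yield

$$\|Bz_j\|^2-\|Bz_{j+1}\|^2=\langle w_{j+1}-w_j,\,Az_j+Az_{j+1}\rangle\le8(\beta_j+\beta_{j+1}).$$

Summing over $j$ we get $\|Bz_0\|^2\le48$. Since $\|w_0\|\le3$, it follows from (13) that $\|x^*\|\le3\|A\|+7\|B\|$.

*Conditions* (a)–(c). Clearly $\Phi$ is even and $\Phi(0)=0$. The function $\psi^{1/q}$ is convex because $\Theta^{1/q}$ is, and Minkowski's inequality gives (a). For $0<\theta\le1$ we have

$$\theta^{-2}\Phi(\theta x^*)-\Phi(x^*)=\int_\theta^1\psi(tx^*)\,\frac{dt}{t^3},$$

which gives (b). Lemma 2.2 and Fatou's lemma give $\gamma(\Phi)=1$, so (c) holds.

By Lemma 5.1, $N_\Phi$ is an equivalent norm on $E^*$ with $\gamma(N_\Phi^2)>0$. Since $E$ is reflexive, it is dual to an equivalent norm on $E$. That norm has the ELP by Theorem 3.2. $\square$
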